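# On the Entrainment of Lotka-Volterra Systems to Large Inputs: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n$-species Lotka-Volterra system with a coexistence equilibrium and interaction matrix $-I+C$, where $C$ has spectral norm $\|C\|<1$, is known to entrain globally to small almost periodic inputs. This paper determines how weak the interactions must be for the word "small" to be dropped. If $\|C\|$ is below an explicit bound asymptotic to $\pi/(2\ln n)$, then the system entrains globally to every almost periodic input whose mean value leaves the equilibrium positive. The constant $\pi/2$ is optimal, whereas diagonal dominance gives only $n^{-1/2}$. When the equilibrium is $(1,\dots,1)$ and every species can be forced, the logarithm is needed already for inputs of Euclidean magnitude $1$. For magnitude $r<1$, the dimension-free condition $\|C\|<1-\sqrt r$ suffices. The proof rests on an asymptotically sharp inequality for the area of closed polygons.

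## 1. Introduction

A forced system entrains if all its solutions converge to one response that follows the rhythm of the input. Global exponential stability of the unforced system does not guarantee this [7], and periodic forcing can make a two-species Lotka-Volterra model chaotic [13]. Karafyllis and Krstic [14] recently proved that a Lotka-Volterra system with a coexistence equilibrium and a Volterra-Lyapunov stable interaction matrix entrains globally to all sufficiently small almost periodic inputs. Their theorem covers the matrix $-I+C$ whenever $\|C\|<1$, for any number of species.

We ask whether smallness can be moved from the input to the interactions. *How small must $\|C\|$ be for inputs of any magnitude to be entrained, and from which magnitude on does the number of species matter?* We restrict the inputs only by requiring that their mean value leaves the equilibrium positive, which is necessary for coexistence.

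The classical criteria for large inputs use diagonal dominance; see [1, 11, 23]. In the present setting they require essentially that the matrix $(|C_{ij}|)$ have spectral radius less than $1$. This ignores cancellation between interactions of different signs, and in terms of the spectral norm it guarantees only the range $\|C\|<n^{-1/2}$. The Demidovich condition used in [14] fails on large regions for predator-prey communities (Example 1). Recent work on large forced communities, such as [18], gives approximations for linear random models.

We show that the threshold is
$$\|C\|=(1+o(1))\,\frac{\pi}{2\ln n}.$$
Below it, every system entrains to every input with a feasible mean (Theorem 1). Just above it, some system with skew-symmetric $C$ fails to entrain to a smooth periodic input with a feasible mean (Theorem 2). For the normalized system (2.4), the dependence on $n$ appears abruptly. The threshold stays bounded away from zero for each input magnitude $r<1$, and it is asymptotic to $\pi/(2\ln n)$ for each $r\ge1$ (Corollary 1).

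The mechanism is as follows. A strong input can keep a species rare for a long time and then release it. The input therefore decides the order in which the species respond to each other, and the variational equation behaves like Gauss-Seidel relaxation in an adversarial order. A related passage from rank-one differential inclusions to products of projections is due to Blanchini and Giordano [3]. For one fixed cyclic order, a factor $\ln n$ is known to arise from triangular truncation [2, 15, 19]. The main task here is to show that arbitrary orders, of unbounded length, are asymptotically no worse.

For this we use a small-gain argument in a seminorm that is not increased by sampling and holding a signal. It is built from truncated variation [16], which is closely related to rainflow counting [4]. Up to equivalence, it is the norm of an interpolation space of Pisier and Xu, whose $n$-dimensional subspaces are within distance $O(\ln n)$ of Hilbert space [20, 21]. The order $\ln n$ in inequality (4.4) below should therefore be credited to them. Theorem 3 obtains the sharp leading constant by a self-contained argument.

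Section 2 states the main results and Section 3 gives two examples. Section 4 presents the area inequality. Section 5 contains the proofs. Section 6 treats uniformly recurrent inputs and linear iterations, and Section 7 lists open questions. The Appendix verifies the properties of a matrix used in the proof of Theorem 2.

**Notation and Basic Notions**

* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the induced (spectral) matrix norm. The vectors $e_i$ form the standard basis, $1_n=(1,\dots,1)^\top$, and $a_+=\max(a,0)$.
* The functions $\exp$, $\ln$ and $(\cdot)_+$ act on vectors coordinatewise. A vector is *positive* if all its coordinates are positive.
* The *magnitude* of an input is $\|u\|_\infty=\sup_t|u(t)|$. Its shift is $(\delta_\tau u)(t)=u(t+\tau)$.
* A matrix $B$ is *Volterra-Lyapunov stable* if $PB+B^\top P$ is negative definite for some positive diagonal matrix $P$.

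Almost periodicity is understood in the sense of Bohr. We use two facts from [8] and the center-stable manifold theorem [22, Theorem III.7].

**Fact I:** *An almost periodic function $u$ is bounded. The mean $\bar u=\lim_{T\to\infty}T^{-1}\int_s^{s+T}u(t)\,dt$ exists uniformly in $s$ and is independent of $s$. There are $\tau_j\to+\infty$ with $\|\delta_{\tau_j}u-u\|_\infty\to0$.*

**Fact II:** *If $u$ is almost periodic, $\varphi$ is continuous, and $\|\delta_\tau\varphi-\varphi\|_\infty\le L\|\delta_\tau u-u\|_\infty$ for some $L$ and all $\tau$, then $\varphi$ is almost periodic and its frequency module is contained in that of $u$.*

**Fact III:** *Suppose that the derivative of a smooth local diffeomorphism of $\mathbb R^n$ at a fixed point has an eigenvalue of modulus greater than $1$. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point lie on a $C^1$ disc of dimension less than $n$.*

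## 2. Main Results

Consider the forced Lotka-Volterra system
$$\dot y=\operatorname{diag}(y)\,(k+By+Ku(t)),\qquad y\in(0,\infty)^n,\tag{2.1}$$
where $k,B,K$ are constant and $B$ is invertible. All solutions below are positive.

**Definition 1:** *An almost periodic input $u$ is admissible for (2.1) if the vector $\bar y=-B^{-1}(k+K\bar u)$ is positive.*

If a solution stays in a compact subset of $(0,\infty)^n$, then averaging $\frac{d}{dt}\ln y$ shows that its mean is $\bar y$; compare formula (5.5) of [14]. Admissibility is therefore necessary for the following property.

**Definition 2:** *System (2.1) globally entrains to the almost periodic input $u$ if it has an almost periodic solution $y^*$, with values in a compact subset of $(0,\infty)^n$ and frequency module contained in that of $u$, such that every solution satisfies $y(t)-y^*(t)\to0$ as $t\to+\infty$.*

Define
$$\kappa_N=\inf_{R\in\mathbb N,\ R\ge8}\ \frac{R}{R-4}\Big(\frac{\ln R}{\pi}+3\Big)\Big(\frac{\ln N}{\ln R}+8\Big),\qquad \Gamma_n=2\kappa_{2n}+1.\tag{2.2}$$
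The choice $R=\lceil8\exp(\sqrt{\ln N})\rceil$ shows that
$$\Gamma_n=\frac2\pi\ln n+O\big(\sqrt{\ln n}\big)\quad\text{as }n\to\infty.\tag{2.3}$$

**Theorem 1-Entrainment to inputs of any magnitude:** *Let $B=D_1(C-I)D_2$, where $D_1,D_2$ are positive diagonal matrices and $\Gamma_n\|C\|<1$. Then, for all $k$ and $K$, system (2.1) globally entrains to every admissible almost periodic input $u$. Each solution converges exponentially to $y^*$. If $u$ is $T$-periodic, then so is $y^*$.*

To give the magnitude of an input a definite meaning, we use the normalized system
$$\dot y=\operatorname{diag}(y)\big((C-I)(y-1_n)+u(t)\big),\qquad u(t)\in\mathbb R^n.\tag{2.4}$$

**Theorem 2-Loss of entrainment just above the threshold:** *Let $n\ge48$ and*
$$\frac{\pi}{2\ln\lfloor n/2\rfloor}<\varepsilon\le\frac12 .$$
*There exist a skew-symmetric matrix $C$ with $\|C\|\le\varepsilon$ and a smooth admissible periodic input with $\|u\|_\infty\le1+\varepsilon^2$ for which (2.4) has a periodic solution with a Floquet multiplier of modulus greater than $1$. System (2.4) does not globally entrain to this input. If skew-symmetry is not required, the same conclusions hold with $\|u\|_\infty\le1$.*

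The magnitude $1$ cannot be replaced by a smaller constant.

**Proposition 1:** *If $\|C\|<1$, then (2.4) globally entrains to every almost periodic input with $\|u\|_\infty<(1-\|C\|)^2$.*

**Definition 3:** *For $0<r\le\infty$, the entrainment radius $\varepsilon_n(r)$ is the largest $\varepsilon\in[0,1]$ such that (2.4) globally entrains to every admissible almost periodic input with $\|u\|_\infty\le r$ whenever $\|C\|<\varepsilon$.*

The three results together answer the question of the Introduction.

**Corollary 1:** *If $0<r<1$, then $\varepsilon_n(r)\ge1-\sqrt r$ for all $n$. If $1\le r\le\infty$ and $n\ge48$, then*
$$\frac2\pi\ln\lfloor n/2\rfloor\le\frac1{\varepsilon_n(r)}\le\Gamma_n.$$
*In particular, $\varepsilon_n(r)\ln n\to\pi/2$ uniformly for $r\in[1,\infty]$.*

**Remarks:** **(i)** The lower-order terms in (2.2) have not been optimized. The number $\Gamma_n$ falls below $\sqrt n$ only around $n=10^4$. **(ii)** Theorem 2 is a worst-case result. Its inputs have very long periods, are not required to have zero mean, and drive the populations to very low levels.

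The proof of Theorem 1 proceeds as follows:

> an area inequality for polygons → bounded Gauss-Seidel products in every order → exponential contraction of bounded solutions → entrainment, once all solutions are known to be bounded.

The first two steps are the subject of Section 4. The other two use the following lemmas.

**Lemma 1-Uniform contraction:** *Let $B$ be as in Theorem 1 and let $0<a<b$. There are $L,\lambda>0$ such that, for every continuous diagonal $D(t)$ with diagonal entries in $[a,b]$, the transition matrix of $\dot z=BD(t)z$ satisfies $\|\Phi(t,s)\|\le Le^{-\lambda(t-s)}$ for $t\ge s$.*

**Lemma 2-Boundedness under admissible inputs:** *If $B$ is Volterra-Lyapunov stable and $u$ is almost periodic and admissible, then every solution of (2.1) exists for all $t\ge0$ and stays in a compact subset of $(0,\infty)^n$.*

Lemma 2 is a persistence statement of a familiar kind [12]. We prove it by a fluid-limit argument, as used for reflected processes in [6].

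## 3. Examples

**Example 1:** For $n$ a power of $2$, define
$$S_1=0,\qquad S_{2n}=\begin{bmatrix}S_n&S_n+I\\ S_n-I&-S_n\end{bmatrix}.$$
By induction, $S_n$ is skew-symmetric, its off-diagonal entries are $\pm1$, and $S_n^2=-(n-1)I$. Let $B=-I+aS_n$ with $n\ge2$ and $a>0$. Every two species then form a predator-prey pair.

Diagonal dominance requires $a<1/(n-1)$. Theorem 1 gives entrainment to all admissible inputs when
$$a<\frac1{\Gamma_n\sqrt{n-1}}=(1+o(1))\frac{\pi}{2\sqrt n\,\ln n}.$$

The Demidovich condition (P2) of [14] cannot give this conclusion for any $a>0$. In logarithmic coordinates the Jacobian is $B\operatorname{diag}(y)$. Suppose that (P2) held on arbitrarily large balls. A limit of normalized matrices would give a symmetric $P\ne0$ for which the symmetric part of each $PBe_ie_i^\top$ is negative semidefinite. This forces $PB=-\operatorname{diag}(d)$ with all $d_i\ge0$. Symmetry of $B^\top PB$ then gives $d_iB_{ij}=d_jB_{ji}$. Since $B_{ij}B_{ji}<0$ for $i\neq j$, we get $d=0$ and $P=0$, a contradiction. ◁

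**Example 2:** Let $B=-I+C$, where the entries of $C$ are independent centered Gaussian variables of variance $\sigma^2$. Then $\|C\|/(\sigma\sqrt n)\to2$ in probability [10]. Fix $c<\pi/4$ and suppose that
$$\sigma\sqrt n\le c/\ln n.$$
By Theorem 1, with probability tending to $1$, system (2.1) entrains to all admissible almost periodic inputs, simultaneously for all $k$ and $K$. This is within a logarithmic factor of May's threshold $\sigma\sqrt n=1$ for the stability of the constant matrix $B$ [17]. Diagonal dominance requires $\sigma=O(1/n)$. ◁

## 4. An Area Inequality for Closed Polygons

A *closed polygon* in $\mathbb R^N$ is a $T$-periodic sequence $Z:\mathbb Z\to\mathbb R^N$, regarded as a cyclic list of $T$ vertices. We put $\Delta Z(t)=Z(t)-Z(t-1)$. Sums over $t$ run over one period.

A *partition* is a list of integers $t_0<t_1<\dots<t_p=t_0+T$. For a scalar sequence $v$ and $c\ge0$, the truncated variation is
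$$TV_c(v)=\max_{\text{partitions}}\ \sum_{l=1}^p\big(|v(t_l)-v(t_{l-1})|-c\big)_+ .$$
For a closed polygon $Z$ with coordinates $Z_i$, define
$$Q(Z)=\sum_{i=1}^N\int_0^\infty TV_c(Z_i)\,dc.\tag{4.1}$$
Given a skew-symmetric matrix $J$ with $\|J\|\le1$, the *signed area* of $Z$ is
$$\mathcal A(Z)=\frac12\sum_tZ(t-1)^\top JZ(t).\tag{4.2}$$
It is unchanged by translating the polygon or subdividing its edges.

**Theorem 3-Area inequality:** *Every closed polygon $Z$ in $\mathbb R^N$ satisfies*
$$|\mathcal A(Z)|\le\kappa_N\,Q(Z).\tag{4.3}$$
*Every closed polygon $V$ in $\mathbb R^n$ and every $C\in\mathbb R^{n\times n}$ satisfy*
$$\sqrt{Q(CV)}\le\Gamma_n\|C\|\sqrt{Q(V)}.\tag{4.4}$$

The constants do not depend on the number of vertices. Their leading terms $\frac1\pi\ln N$ and $\frac2\pi\ln n$ are optimal, since a smaller leading constant would improve Theorem 1 in contradiction with Theorem 2.

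Two lemmas are needed.

**Lemma 3-Properties of $Q$:**

**(a)** *$\sqrt Q$ is a seminorm on the $T$-periodic sequences. Moreover, $|Z(t)-Z(s)|^2\le Q(Z)$ for all $s,t$, and $\sum_l|Z(t_l)-Z(t_{l-1})|^2\le2Q(Z)$ for every partition.*

**(b)** *Deleting vertices does not increase $TV_c$. Repeating vertices or subdividing edges leaves it unchanged.*

**(c)** *For every $Z$ there is a sequence $W$ of the same period with $Q(W)\le Q(Z)$ and $\sum_t\Delta W(t)^\top Z(t)=Q(Z)$.*

For a finite path $\alpha=(z(0),\dots,z(p))$, let $E(\alpha)$ be the maximum of $\sum_l|z(t_l)-z(t_{l-1})|^2$ over all increasing lists of indices that start at $0$ and end at $p$. Let $\mathcal A(\alpha)$ be the area of the polygon obtained by joining $z(p)$ to $z(0)$. The next lemma is a version of the borderline case of Young's inequality [24], with the leading constant that we need.

**Lemma 4-Paths with few edges:** *Let $R\ge1$ be an integer. If $\alpha$ has at most $2R^2$ edges, then $|\mathcal A(\alpha)|\le\big(\frac1\pi\ln R+3\big)E(\alpha)$.*

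The link with dynamics is as follows. For $\|C\|<1$, put
$$M=I-C,\qquad P_i=I-\frac{e_ie_i^\top M}{M_{ii}}.\tag{4.5}$$
Here $M_{ii}>0$. The map $P_i$ is the Gauss-Seidel step that changes the $i$-th coordinate of $w$ so that $(Mw)_i=0$.

**Proposition 2:** *Let $\Gamma_n\|C\|<1$, and let $w(t)=P_{i_t}w(t-1)$ for $t=1,\dots,T$, with arbitrary indices $i_t$. The closed polygon with vertices $w(0),\dots,w(T)$ satisfies*
$$\sqrt{Q(w)}\le\frac{|Mw(0)|}{1-\Gamma_n\|C\|}.\tag{4.6}$$
*Consequently, every product of the matrices $P_i$ has norm at most $1+2/(1-\Gamma_n\|C\|)$.*

## 5. Proofs

**Proof of Lemma 3:** It suffices to treat a scalar sequence $v$.

(a) A change of variables gives $Q(\lambda v)=\lambda^2Q(v)$. For $0<\theta<1$ we have
$$TV_c(v+v')\le TV_{\theta c}(v)+TV_{(1-\theta)c}(v').$$
Hence $Q(v+v')\le Q(v)/\theta+Q(v')/(1-\theta)$. The infimum over $\theta$ gives the triangle inequality. The other assertions follow from $\int_0^\infty(|a|-c)_+dc=a^2/2$.

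(b) The statements on deletion and repetition are immediate. Suppose that the points $a+\lambda_l(b-a)$, with $0\le\lambda_1\le\dots\le\lambda_p\le1$, are inserted in an edge from $a$ to $b$. Then $TV_c$ is a convex function of $(\lambda_1,\dots,\lambda_p)$. Its maximum on this simplex is attained with all $\lambda_l\in\{0,1\}$, which amounts to repeating vertices.

(c) We first show that
$$TV_c(v)=\max_f\sum_t\big(2v(t)\Delta f(t)-c|\Delta f(t)|\big),\tag{5.1}$$
where $f$ ranges over the $T$-periodic sequences with values in $\{0,1\}$.

A constant $f$ gives $0$. The jumps of a nonconstant $f$ occur at times $t_l$ with alternating signs $\sigma_l$. The sum in (5.1) is then $\sum_l\big(\sigma_l(v(t_l)-v(t_{l-1}))-c\big)\le TV_c(v)$.

Conversely, let $TV_c(v)>0$ and choose a maximizing partition with the fewest points. Its increments alternate strictly in sign, cyclically, because adjacent increments with nonnegative product can be merged without loss. All increments have modulus greater than $c$. This is clear if there are only two. Otherwise, suppose that the smallest modulus is $b\le c$, with neighboring moduli $a,a'\ge b$. Then
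$$(a+a'-b-c)_+\ge(a-c)_++(a'-c)_+,$$
so these three increments could be merged without loss. Now let $f$ jump up at the maxima of the partition and down at its minima. This attains equality in (5.1).

The right side of (5.1) is a maximum of finitely many affine functions of $c$. Choose maximizers $f_c$ that are piecewise constant in $c$ and vanish for large $c$. Put $\nu(c)=\sum_t|\Delta f_c(t)|$. Then $\frac{d}{dc}TV_c(v)=-\nu(c)$ almost everywhere, so
$$TV_a(v)=\int_a^\infty\nu(c)\,dc,\qquad\int_0^\infty c\,\nu(c)\,dc=Q(v).$$
Set $W=\int_0^\infty f_c\,dc$. Integration of (5.1) gives $\sum_tv(t)\Delta W(t)=Q(v)$. Also
$$|W(t)-W(s)|\le a+\int_a^\infty|f_c(t)-f_c(s)|\,dc.$$
Therefore $TV_a(W)\le\int_a^\infty\nu(c)\,dc=TV_a(v)$ for all $a$, and $Q(W)\le Q(v)$. ◁

**Proof of Lemma 4:** Put $L=2R^2$ and $E=E(\alpha)$. After translating and repeating the last vertex, we may assume that $z(0)=0$ and that there are exactly $L$ edges. Then $|z(t)|^2\le E$. Extend $z$ by $0$ for $t<0$ and by $z(L)$ for $t>L$. Define
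$$g(t)=\min\big((t/L-1)_+,1\big)\,z(L),\qquad f=z-g.$$
The sequence $f$ vanishes outside $0<t<2L$. It follows $\alpha$ and then returns along the closing edge. In this proof, sums over $t$ run over $\mathbb Z$. Skew-symmetry gives
$$\mathcal A(\alpha)=\frac14\sum_tf(t)^\top J\big(f(t+1)-f(t-1)\big).$$

Let $\hat f(\theta)=\sum_tf(t)e^{-\mathrm it\theta}$. We use Parseval's identity, the bound $|\sin\theta|\le2|\sin(\theta/2)|$, and the Fourier series
$$|\sin(\theta/2)|=\frac2\pi\sum_{m\ge1}\frac{|e^{\mathrm im\theta}-1|^2}{4m^2-1}.$$
With $S_m=\sum_t|f(t+m)-f(t)|^2$, they yield
$$|\mathcal A(\alpha)|\le\frac1{2\pi}\int_{-\pi}^\pi|\sin(\theta/2)|\,|\hat f(\theta)|^2d\theta=\frac2\pi\sum_{m\ge1}\frac{S_m}{4m^2-1}.\tag{5.2}$$

Splitting $t$ into residue classes modulo $m$ gives $\sum_t|z(t+m)-z(t)|^2\le mE$. Also $\sum_t|g(t+m)-g(t)|^2\le m^2\sum_t|\Delta g(t)|^2\le m^2E/L$. For $m\le L$ we obtain
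$$S_m\le E\big(\sqrt m+m/\sqrt L\big)^2\le E\big(m+3m^{3/2}L^{-1/2}\big).$$
For $m>L$ we use $S_m\le4\sum_t|f(t)|^2\le8LE$. Finally,
$$\sum_{m\le L}\frac m{4m^2-1}\le\frac{\ln L}4+0.4,\qquad\sum_{m\le L}\frac{3m^{3/2}L^{-1/2}}{4m^2-1}\le2,\qquad\sum_{m>L}\frac{8L}{4m^2-1}\le2.$$
Thus (5.2) is at most $\frac2\pi\big(\frac14\ln(2R^2)+4.4\big)E\le\big(\frac1\pi\ln R+3\big)E$. ◁

**Proof of Theorem 3:** Fix an integer $R\ge8$ and $h>0$, and put $c_j=hR^j$.

*Step 1: successive coarsening.* Subdivide $Z$ into a polygon $Z^0$ with edges of length at most $h$. This can be done with $n_0\le T+\ell/h$ edges, where $\ell$ is the length of $Z$. The area and the truncated variations do not change. Fix a base vertex.

Suppose that $Z^{j-1}$ has $n_{j-1}\ge2$ edges, each of length at most $2c_{j-1}$. Traverse it once from the base vertex and cut it into consecutive arcs. An arc ends as soon as one of the following occurs:

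1. the current vertex is at distance at least $c_j$ from the first vertex of the arc;
2. the arc has $2R^2$ edges;
3. the traversal ends.

All vertices of an arc are within $c_j+2c_{j-1}\le2c_j$ of its first vertex. Replace each arc by its chord to obtain $Z^j$, which has $n_j$ edges of length at most $2c_j$.

Once $c_j$ exceeds the diameter of $Z$, we have $n_j=\lceil n_{j-1}/(2R^2)\rceil$. The process therefore stops at a polygon with one edge and zero area.

Let $E_j$ be the sum of $E(\alpha)$ over the arcs of stage $j$, and let $E=\sum_jE_j$. The difference $\mathcal A(Z^{j-1})-\mathcal A(Z^j)$ is the sum of $\mathcal A(\alpha)$ over these arcs. Lemma 4 gives
$$|\mathcal A(Z)|\le\Big(\frac{\ln R}\pi+3\Big)E.\tag{5.3}$$

*Step 2: counting edges.* At stage $j$, at most $E_j/c_j^2$ arcs end by rule 1. Apart from the last arc, at most $(n_{j-1}-1)/(2R^2)$ end by rule 2. Hence $F_j=c_j^2(n_j-1)$ satisfies $F_j\le E_j+F_{j-1}/2$. It follows that
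$$\sum_{j\ge0}F_j\le2(E+F_0),\qquad F_0\le h^2T+h\ell.\tag{5.4}$$

*Step 3: separating scales.* The number $E_j$ is the sum of the squared lengths of the increments along a partition of $Z^0$. There are at most $n_{j-1}$ increments, each of length at most $4c_j$. Put $a_j=c_{j-1}/(R\sqrt N)$. Each coordinate $s$ of each increment satisfies
$$s^2=2\int_0^{4c_j}(|s|-c)_+dc\le2a_j|s|+2\int_{a_j}^{4c_j}(|s|-c)_+dc.$$
Sum these inequalities and write $\Psi(c)=\sum_iTV_c(Z_i)$. The Cauchy-Schwarz inequality and $n_{j-1}\le2(n_{j-1}-1)$ give
$$E_j\le2a_j\sqrt{Nn_{j-1}E_j}+2\int_{a_j}^{4c_j}\Psi\le\frac{F_{j-1}+2E_j}R+2\int_{a_j}^{4c_j}\Psi.$$

Since $4c_j/a_j=4R^2\sqrt N$, each $c>0$ belongs to at most $4+\ln N/(2\ln R)$ of the intervals $[a_j,4c_j]$. Summing over $j$ and using (5.4), we get
$$\Big(1-\frac4R\Big)E\le\frac{2F_0}R+\Big(\frac{\ln N}{\ln R}+8\Big)Q(Z).$$
Insert this in (5.3) and let $h\to0$. The infimum over $R$ gives (4.3).

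*Step 4: duality.* To prove (4.4), assume that $\|C\|=1$. Apply Lemma 3(c) to $CV$ to obtain $W$. For $\lambda>0$, put
$$Z=(\lambda V,\lambda^{-1}W),\qquad J=\begin{bmatrix}0&C^\top\\-C&0\end{bmatrix}.$$
Then $\|J\|=1$, and periodicity gives $\mathcal A(Z)=\frac12\sum_t\Delta W(t)^\top C\,(V(t)+V(t-1))$. Hence
$$Q(CV)=\mathcal A(Z)+\frac12\sum_t\Delta W(t)^\top C\,\Delta V(t)\le\mathcal A(Z)+\frac14\sum_t|\Delta Z(t)|^2.$$
By (4.3) and Lemma 3(a), the right side is at most
$$\big(\kappa_{2n}+\tfrac12\big)\big(\lambda^2Q(V)+\lambda^{-2}Q(W)\big).$$
The infimum over $\lambda$ gives $Q(CV)\le\Gamma_n\sqrt{Q(V)Q(W)}$. Since $Q(W)\le Q(CV)$, inequality (4.4) follows. ◁

**Proof of Proposition 2:** Put $\xi(t)=w(t)-w(0)$ and $b=-Mw(0)$. Define $\eta(0)=0$ and $\eta(t)=C\xi(t)+b$ for $1\le t\le T$. The polygon $(0,b,\dots,b)$ has $Q=|b|^2$, so (4.4) gives
$$\sqrt{Q(\eta)}\le\Gamma_n\|C\|\sqrt{Q(\xi)}+|b|.$$

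When coordinate $i$ is updated at time $t$, we have $(Mw(t))_i=0$, that is, $\xi_i(t)=\eta_i(t)$. Between its updates, $\xi_i$ is constant. Thus $\xi_i$ is obtained from $\eta_i$ by deleting and repeating terms, and $Q(\xi)\le Q(\eta)$ by Lemma 3(b). Since $Q(w)=Q(\xi)$, this proves (4.6). The bound on products follows from $|\xi(T)|^2\le Q(\xi)$ and $\|M\|\le2$. ◁

**Proof of Lemma 1:** The substitution $z=D_1Mw$ gives $\dot w=-D_2D(t)D_1Mw$. After changing $a$ and $b$, it suffices to consider
$$\dot w=-D(t)Mw=\sum_id_i(t)M_{ii}(P_i-I)w,\qquad a\le d_i(t)\le b.\tag{5.5}$$

Let $|w|_*$ be the supremum of $|\Pi w|$ over all products $\Pi$ of the $P_i$, including the empty product. By Proposition 2 this is a norm, and $\|P_i\|_*\le1$. For any nonnegative $d_i$, the coefficient matrix of (5.5) therefore has nonpositive matrix measure in this norm. In particular, the transition matrix $\Phi$ of (5.5) and the matrix $e^{-aMt}$ have $*$-norm at most $1$ in forward time.

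Put $\omega=b\operatorname{tr}M$ and write $-D(t)M=-aM-\omega I+G(t)$, where
$$G(t)=\sum_i(d_i(t)-a)M_{ii}P_i+\Big(\omega-\sum_i(d_i(t)-a)M_{ii}\Big)I.$$
Then $\|G(t)\|_*\le\omega$. Since $\|C\|<1$, there is $\tau>0$ with $\|e^{-aM\tau}\|_*\le\frac12$. Variation of constants gives, for every $s$,
$$\|\Phi(s+\tau,s)\|_*\le\tfrac12e^{-\omega\tau}+\int_0^\tau\omega e^{-\omega(\tau-l)}dl=1-\tfrac12e^{-\omega\tau}.$$
Iterating this estimate proves the lemma. ◁

**Proof of Lemma 2:** Choose a positive diagonal $P$ and $c>0$ with $z^\top PBz\le-c|z|^2$ for all $z$. For some $c'$ we have
$$\frac d{dt}1_n^\top Py\le c'|y|-c|y|^2.$$
So $y$ is bounded. Therefore $x=\ln y$ is Lipschitz and bounded above, and the solution exists for all $t\ge0$. It satisfies
$$\dot x=B(y-\bar y)+K(u-\bar u).$$

Put $h(x)=-\bar y^\top Px$. It remains to bound $h(x(t))$ from above. Suppose that this is impossible. For large integers $j$, let $t_j$ be the first time at which $h(x(t))=j$. Let $L$ be a Lipschitz constant of $h(x(\cdot))$, and put $s_0=1/(2L)$. For large $j$, the functions
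$$\xi^j(s)=x(t_j+js)/j,\qquad\eta^j(s)=y(t_j+js)$$
are defined on $[-s_0,0]$ and satisfy $\frac12\le h(\xi^j(s))\le1=h(\xi^j(0))$.

The functions $\xi^j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\xi^j\to\xi$ uniformly and $\eta^j\to\eta$ weak-$*$ in $L^\infty$. All coordinates of $\xi$ are nonpositive. The uniformity of the mean in Fact I gives $\xi'=B(\eta-\bar y)$ almost everywhere.

Since $\eta^j=\exp(j\xi^j)$, we have $\eta_i=0$ almost everywhere on $\{\xi_i<0\}$. Also $\xi_i'=0$ almost everywhere on $\{\xi_i=0\}$. Thus $\eta^\top P\xi'=0$, and
$$\frac d{ds}h(\xi)=(\eta-\bar y)^\top PB(\eta-\bar y)\le-c|\eta-\bar y|^2.$$
Because $h(\xi)\ge\frac12$, some coordinate of $\xi(s)$ is negative for each $s$. Hence $\eta\ne\bar y$ almost everywhere. It follows that $h(\xi(-s_0))>h(\xi(0))=1$, a contradiction. ◁

**Proof of Theorem 1:** The matrix $B$ is Volterra-Lyapunov stable with $P=D_2D_1^{-1}$. By Lemma 2, every solution of
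$$\dot x=k+B\exp(x)+Ku(t)\tag{5.6}$$
is bounded for $t\ge0$. We now use the time-shift argument of [14].

Take one solution $x$ and shifts $\tau_j$ as in Fact I. By the Arzelà-Ascoli theorem, a subsequence of $\delta_{\tau_j}x$ converges locally uniformly to a solution $x^*$ of (5.6) that is bounded on $\mathbb R$.

For any vectors $x,x'$ we have
$$\exp(x)-\exp(x')=D\,(x-x'),\qquad D=\int_0^1\operatorname{diag}\big(\exp(\theta x+(1-\theta)x')\big)d\theta.$$
The difference between any solution and $x^*$ therefore solves an equation covered by Lemma 1, and it tends to zero exponentially.

Likewise, $z=\delta_\tau x^*-x^*$ is a bounded solution on $\mathbb R$ of
$$\dot z=BD(t)z+K(\delta_\tau u-u),$$
where the bounds on $D(t)$ do not depend on $\tau$. Use variation of constants and let the initial time tend to $-\infty$. Lemma 1 gives
$$\|\delta_\tau x^*-x^*\|_\infty\le\frac{L\|K\|}\lambda\,\|\delta_\tau u-u\|_\infty.\tag{5.7}$$
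The same estimate, with another constant, holds for $y^*=\exp(x^*)$. Fact II now gives global entrainment. If $u$ is $T$-periodic, take $\tau=T$. ◁

**Proof of Proposition 1:** Put $\varepsilon=\|C\|$ and $\rho=\|u\|_\infty/(1-\varepsilon)<1-\varepsilon$. Choose $a$ with $\varepsilon<a<1-\rho$. Let $g(s)=s-1-\ln s$ and let $V=\sum_ig(y_i)$ be the Volterra function. Along (2.4),
$$\dot V\le-(1-\varepsilon)\,|y-1_n|\,\big(|y-1_n|-\rho\big).$$

The function $g(1+s)/s^2=\int_0^1\theta(1+\theta s)^{-1}d\theta$ is decreasing for $s>-1$. Hence $|y-1_n|\le1-a$ implies $V\le g(a)$. So $\dot V$ is bounded above by a negative constant on $\{V>g(a)\}$, and every solution enters and remains in $\{V\le g(a)\}$. This set lies in $[a,1/a]^n$, because $g(1/a)\ge g(a)$.

If $D$ is diagonal with entries in $[a,1/a]$, then $|z|\,|Dz|\le z^\top Dz/a$. Therefore
$$z^\top(C-I)Dz\le-(1-\varepsilon/a)\,z^\top Dz\le-(a-\varepsilon)|z|^2.$$
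These two conclusions replace Lemmas 2 and 1 in the proof of Theorem 1. ◁

**Proof of Theorem 2:** We may assume that $n$ is even, since an isolated species can be added. Put $m=n-1$ and label the species $0,1,\dots,m$. Species $1,\dots,m$ will amplify a perturbation, and species $0$ will store it from one period to the next.

*Step 1: the matrix.* Define $H\in\mathbb R^{m\times m}$ by
$$H_{ii}=0,\qquad H_{ij}=\frac{(-1)^{i-j+1}}{m\sin(\pi(i-j)/m)}\quad(i\ne j).\tag{5.8}$$
Let $\chi^i$ be the indicator vector of $\{1,\dots,i\}$. The Appendix proves the following properties.

**(H1)** $H$ is skew-symmetric, $\|H\|=1-1/m$, and $H1_m=0$.

**(H2)** If $\chi$ is the indicator vector of a cyclic interval, then $|H\chi|^2\le\frac12$. Moreover, $(H\chi^i)_i=(H\chi^{i-1})_i\ge0$.

**(H3)** Every row sum of $(|H_{ij}|)$ is at least $\frac2\pi\ln(n/2)$.

Let $\Sigma=\operatorname{diag}((-1)^i)$. Then $\Sigma(\varepsilon H)\Sigma=U-U^\top$, where $U$ is the strictly upper triangular part of $(\varepsilon|H_{ij}|)$. The spectral radius of $U+\theta U^\top$ is $0$ at $\theta=0$. By (H3), it exceeds $1$ at $\theta=1$. Continuity and the Perron-Frobenius theorem give $\lambda>1$ and a unit vector $p$ with
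$$p=(U+\lambda^{-1}U^\top)p.$$
A Gauss-Seidel sweep for $I-\varepsilon H$ in the order $m,\dots,1$ maps $\Sigma p$ to $\Sigma p'$, where $p'=Up'-U^\top p$. The unique solution is $p'=-\lambda p$. Thus the sweep maps $v=\Sigma p$ to $-\lambda v$.

Put $b=(I-\varepsilon H)v$, so that $b^\top v=1$ and $|b|\le2$. Choose $h,\gamma>0$ so small that
$$\gamma\le\frac\varepsilon{2m},\qquad\sqrt{(1+h)^2+\varepsilon^2/2}+2\gamma\sqrt n<1+\varepsilon^2.\tag{5.9}$$
The matrix
$$C=\begin{bmatrix}0&-\gamma b^\top\\\gamma b&\varepsilon H\end{bmatrix}$$
is skew-symmetric and satisfies $\|C\|\le\varepsilon$. Define $M$ and $P_i$ by (4.5).

Consider vectors of the form $(\alpha,\beta v)$ with $\alpha,\beta\in\mathbb R$. The step $P_0$ replaces $\alpha$ by $-\gamma\beta$. The sweep $m,\dots,1$ fixes $\alpha$ and multiplies $\beta-\gamma\alpha$ by $-\lambda$. Start from $(1,\gamma v)$ and apply $P_0$, then $q$ sweeps, then $P_0$ again. The resulting coordinate $0$ is
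$$\mu=\gamma^4-(-\lambda)^q\gamma^2(1+\gamma^2).\tag{5.10}$$
Fix $q$ so that $|\mu|>n$.

*Step 2: a periodic schedule.* We construct a continuous, piecewise linear, periodic path $\zeta(s)\in(-\infty,1]^n$ with $\zeta(0)=(-1,1,\dots,1)$. Its period consists of consecutive slots, each with one *active* species. The slots form four groups.

| Group | Active species, in order | Motion of the active coordinate |
|---|---|---|
| I | $0$ | falls from $-1$ |
| II | $1,\dots,m$ | falls from $1$ |
| III | $0$, then $(m,\dots,1)$ repeated $q$ times, then $0$ | rises from $-1$ to $1$, then falls |
| IV | $m,\dots,1$ | rises from $-1$ to $1$ |

Every rise has slope $1$. Every fall has slope $-h$ and ends at the level $-1-\ell$. Here $\ell$ is the total length of the slots strictly between the current slot and the next slot of the same species. For the last slot of species $0$, it is the time remaining in the period after that slot.

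After a fall, the coordinate *waits*: it rises with slope $1$, and so reaches $-1$ exactly when its next slot begins. Before its slot in group II and after its slot in group IV, each of the coordinates $1,\dots,m$ *rests* at the value $1$.

The length of each slot depends only on the lengths of later slots. All lengths are therefore defined by backward induction, and the path returns to $\zeta(0)$ at the end of the period. At every time, each inactive coordinate either rests ($\zeta_j=1$) or waits ($\zeta_j\le-1$, $\zeta_j'=1$).

*Step 3: the solution and the input.* For $\Lambda\ge3$, define $y_j(t)\in(0,1]$ by
$$y_j(t)+\Lambda^{-1}\ln y_j(t)=\zeta_j(t/\Lambda).$$
Put $x=\ln y$ and
$$u=\dot x+y-1_n+C(1_n-y).$$
Then $y$ is a periodic solution of (2.4) for the piecewise continuous periodic input $u$. Below, $o(1)$ refers to $\Lambda\to\infty$ and is uniform in $t$.

We have $\dot x_j=\zeta_j'/(1+\Lambda y_j)$. Considering separately the cases $y_j<1/\Lambda$ and $y_j\ge1/\Lambda$ shows that
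$$0\le y_j-(\zeta_j)_+\le(\ln\Lambda)/\Lambda.$$
The quantity $\dot x_j+y_j-1$ is $0$ for a resting species, since then $y_j=1$. It is $o(1)$ for a waiting species, since then $y_j\le e^{-\Lambda}$. For the active species it lies in $[-1-h,1/\Lambda]$. The upper bound follows from the convexity of $s\mapsto(1+\Lambda s)^{-1}+s-1$ on $[0,1]$.

Let $\chi$ consist of the coordinates $1,\dots,m$ of $1_n-\zeta_+$. Then
$$\big|C(1_n-y)-(0,\varepsilon H\chi)\big|\le2\gamma\sqrt n+o(1).$$
If species $0$ is active, then $\chi$ is $0$ or $1_m$, so $H\chi=0$. Suppose that species $i\ge1$ is active. In groups II and IV, $\chi$ is a convex combination of $\chi^{i-1}$ and $\chi^i$. In group III, it is a convex combination of $1_m-e_i$ and $1_m$. In both cases (H1) and (H2) give $|H\chi|^2\le\frac12$ and $0\le(H\chi)_i\le1$.

Adding $\varepsilon(H\chi)_i$ therefore leaves the active coordinate in $[-1-h,1]$. We conclude that
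$$\|u\|_\infty\le\sqrt{(1+h)^2+\varepsilon^2/2}+2\gamma\sqrt n+o(1).$$
By (5.9), this is less than $1+\varepsilon^2$ for large $\Lambda$.

*Step 4: instability.* The variational equation in logarithmic coordinates is $\dot z=-M\operatorname{diag}(y)z$. With $z=Mw$ it becomes
$$\dot w=-\operatorname{diag}(y(t))Mw.\tag{5.11}$$
Define a truncated equation by replacing $y_j$ with $0$ on every slot throughout which $\zeta_j\le-1$. The change in the coefficient matrix has integral $O(\Lambda e^{-\Lambda})$ over one period.

Within a slot, split $w$ into at most three blocks: the frozen coordinates, the resting coordinates, and the active coordinate if it is not frozen. In the truncated equation each block $S$ satisfies
$$\dot w_S=d_S(t)\big((Cw)_S-w_S\big)$$
with a scalar $d_S\ge0$. Since $|Cw|\le\frac{\sqrt3}2\max_S|w_S|$, the quantity $\max_S|w_S|$ is nonincreasing. The forward transition matrices within a slot thus have norm at most $\sqrt3$. The number of slots does not depend on $\Lambda$. By Gronwall's inequality, the monodromy matrices of (5.11) and of the truncated equation differ by $o(1)$.

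For the truncated equation, the four groups act as follows.

* In group I, $w_0$ is constant and $\tilde w=(w_1,\dots,w_m)$ satisfies $\dot{\tilde w}=-(I-\varepsilon H)(\tilde w-\gamma w_0v)$ for a time proportional to $\Lambda$. The transition map tends to $w\mapsto w_0\,(1,\gamma v)$.
* In group II, the vector $(1,\gamma v)$ is stationary.
* In a slot of group III, only the active coordinate $i$ moves. The transition matrix is $P_i+e^{-\int y_i}(I-P_i)$, which tends to $P_i$.
* In group IV, $w_0$ is constant.

By (5.10), the monodromy matrix is $a_\Lambda e_0^\top+o(1)$, where $a_\Lambda$ is a vector whose coordinate $0$ equals $\mu$. Its trace tends to $\mu$. Since $|\mu|>n$, it has an eigenvalue of modulus greater than $1$ for large $\Lambda$. Fix such a $\Lambda$.

*Step 5: smoothing and conclusion.* Let $\phi$ be a smooth probability density supported near $0$. Replace $x$ by $\tilde x=x*\phi$, and replace $u$ by
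$$\tilde u=\dot{\tilde x}+M(\exp(\tilde x)-1_n)=u*\phi+M\big(\exp(\tilde x)-y*\phi\big).$$
As the support of $\phi$ shrinks, the last term tends to zero uniformly and the monodromy matrix converges. Hence both the bound $1+\varepsilon^2$ and the unstable multiplier persist. The input $\tilde u$ is admissible, because the vector $\bar y$ of Definition 1 is the mean of $\exp(\tilde x)$.

By Lemma 2, the period map in logarithmic coordinates is defined on all of $\mathbb R^n$. It is a smooth diffeomorphism onto its image. By Fact III, the points whose orbits converge to $\tilde x(0)$ lie in countably many preimages of a disc of dimension less than $n$. They form a null set. Global entrainment would make every solution approach the periodic one, so it fails.

Finally, put $\theta=1/(1+\varepsilon^2)$. The time change $t\mapsto\theta t$ gives the same conclusions for the matrix $C'=(1-\theta)I+\theta C$ and the input $\theta\tilde u(\theta t)$, whose magnitude is at most $1$. Since $C$ is skew-symmetric, $\|C'\|^2\le\theta^2(\varepsilon^4+\varepsilon^2)\le\varepsilon^2$. ◁

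## 6. Extensions

Following [14], call a continuous input *uniformly recurrent* if $\|\delta_{\tau_j}u-u\|_\infty\to0$ for some $\tau_j\to+\infty$. Up to estimate (5.7), the proof of Theorem 1 uses only the properties of $u$ listed in Fact I. It therefore also proves the following.

**Theorem 1′-Uniformly recurrent inputs:** *Let $B$ be as in Theorem 1. Let $u$ be bounded and uniformly recurrent, with a uniform mean $\bar u$ as in Fact I, and suppose that $-B^{-1}(k+K\bar u)$ is positive. Then all solutions of (2.1) converge exponentially to one uniformly recurrent solution.*

There is also a consequence for linear iterations. With arbitrary bounded delays, convergence of chaotic relaxation requires that $(|C_{ij}|)$ have spectral radius less than $1$ [5]. Results for nonsymmetric matrices with randomized or greedy orders, such as [9], assume the same condition. Without delays, the sharp condition on the spectral norm is logarithmic.

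**Corollary 2:** *If $\Gamma_n\|C\|<1$, then Gauss-Seidel relaxation for $(I-C)w=f$ converges to the solution for every initial vector and every update order in which each index occurs infinitely often. For $n$ and $\varepsilon$ as in Theorem 2, there is a skew-symmetric $C$ with $\|C\|\le\varepsilon$ for which a cyclic order diverges from some initial vector.*

**Proof:** We may assume that $f=0$. By (4.6) and Lemma 3(a), the squared increments of the iterates are summable along every increasing sequence of times. The iterates therefore form a Cauchy sequence. Since every index occurs infinitely often, the limit satisfies $Mw=0$. For the second assertion, border the matrix $\varepsilon H$ with zeros and use Step 1 of the proof of Theorem 2. ◁

## 7. Conclusions

For an interaction matrix $-I+C$, the bound $\|C\|<1$ gives entrainment to small inputs. Entrainment to all admissible inputs costs a factor $(2/\pi+o(1))\ln n$ in this bound. For the normalized system, the full factor is needed already at magnitude $1$.

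Three questions remain open. We do not know whether $1/\varepsilon_n(\infty)-\frac2\pi\ln n$ is bounded. We do not know whether any logarithmic loss is necessary for the Gaussian matrices of Example 2. Finally, Theorem 2 forces the species separately, and the threshold for a single scalar input may be larger.

## References

[1] S. Ahmad and A. C. Lazer, "On the Nonautonomous N-Competing Species Problems", *Applicable Analysis*, 57, 1995, 309-323.

[2] J. R. Angelos, C. C. Cowen and S. K. Narayan, "Triangular Truncation and Finding the Norm of a Hadamard Multiplier", *Linear Algebra and its Applications*, 170, 1992, 117-135.

[3] F. Blanchini and G. Giordano, "Piecewise-Linear Lyapunov Functions for Structural Stability of Biochemical Networks", *Automatica*, 50, 2014, 2482-2493.

[4] M. Brokate, K. Dreßler and P. Krejčí, "Rainflow Counting and Energy Dissipation for Hysteresis Models in Elastoplasticity", *European Journal of Mechanics A/Solids*, 15, 1996, 705-737.

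[5] D. Chazan and W. Miranker, "Chaotic Relaxation", *Linear Algebra and its Applications*, 2, 1969, 199-222.

[6] P. Dupuis and R. J. Williams, "Lyapunov Functions for Semimartingale Reflecting Brownian Motions", *Annals of Probability*, 22, 1994, 680-702.

[7] A. Duvall and E. D. Sontag, "Global Exponential Stability (and Contraction of an Unforced System) Does not Imply Entrainment to Periodic Inputs", arXiv:2310.03241.

[8] A. M. Fink, *Almost Periodic Differential Equations*, Lecture Notes in Mathematics, 377, Springer, 1974.

[9] A. Frommer and D. B. Szyld, "On the Convergence of Randomized and Greedy Relaxation Schemes for Solving Nonsingular Linear Systems of Equations", arXiv:2209.03757.

[10] S. Geman, "A Limit Theorem for the Norm of Random Matrices", *Annals of Probability*, 8, 1980, 252-261.

[11] K. Gopalsamy, "Global Asymptotic Stability in an Almost-Periodic Lotka-Volterra System", *Journal of the Australian Mathematical Society, Series B*, 27, 1986, 346-360.

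[12] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[13] M. Inoue and H. Kamifukumoto, "Scenarios Leading to Chaos in a Forced Lotka-Volterra Model", *Progress of Theoretical Physics*, 71, 1984, 930-937.

[14] I. Karafyllis and M. Krstic, "On the Existence of Almost Periodic Solutions with Applications to Global Entrainment", arXiv:2607.10838.

[15] S. Kwapień and A. Pełczyński, "The Main Triangle Projection in Matrix Spaces and its Applications", *Studia Mathematica*, 34, 1970, 43-68.

[16] R. M. Łochowski, "On a Generalisation of the Hahn-Jordan Decomposition for Real Càdlàg Functions", *Colloquium Mathematicum*, 132, 2013, 121-138.

[17] R. M. May, "Will a Large Complex System be Stable?", *Nature*, 238, 1972, 413-414.

[18] S. Nag Chowdhury, "Periodic Environmental Forcing Shapes the Stability of Complex Ecological Networks", arXiv:2608.14081.

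[19] P. Oswald, "On the Convergence Rate of SOR: A Worst Case Estimate", *Computing*, 52, 1994, 245-255.

[20] G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.

[21] G. Pisier and Q. Xu, "Random Series in the Real Interpolation Spaces Between the Spaces $v_p$", in *Geometrical Aspects of Functional Analysis*, Lecture Notes in Mathematics, 1267, Springer, 1987, 185-209.

[22] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[23] A. Tineo and C. Alvarez, "A Different Consideration About the Globally Asymptotically Stable Solution of the Periodic n-Competing Species Problem", *Journal of Mathematical Analysis and Applications*, 159, 1991, 44-50.

[24] L. C. Young, "An Inequality of the Hölder Type, Connected with Stieltjes Integration", *Acta Mathematica*, 67, 1936, 251-282.

## Appendix

**Proof of (H1)-(H3):** The matrix (5.8) is a multiple of the classical trigonometric differentiation matrix. Write $H_{ij}=h_{i-j}$. Since $m$ is odd, $h_{l+m}=h_l=-h_{-l}$, so $H$ is circulant and skew-symmetric.

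Differentiating the identity
$$\sum_{|k|\le(m-1)/2}e^{\mathrm ik\theta}=\frac{\sin(m\theta/2)}{\sin(\theta/2)}$$
at $\theta=2\pi l/m$ gives
$$h_l=\frac1m\sum_{|k|\le(m-1)/2}\Big(-\frac{2\mathrm ik}m\Big)e^{2\pi\mathrm ikl/m}.$$
Thus $H$ has eigenvalue $-2\mathrm ik/m$ on the $k$-th Fourier mode. This proves (H1).

Since $2|k|/m\le|\sin(\pi k/m)|=\frac12|e^{2\pi\mathrm ik/m}-1|$, Parseval's identity gives
$$|H\chi|^2\le\frac14\sum_j|\chi_j-\chi_{j-1}|^2,$$
with cyclic indices. For the indicator vector of a cyclic interval, the right side is at most $\frac12$.

Next, $(H\chi^i)_i=(H\chi^{i-1})_i=\sum_{l=1}^{i-1}h_l$. Cancel the pairs $h_l+h_{m-l}=0$ that occur in this sum. What remains is $\sum_{l=1}^ph_l$ for some $0\le p\le(m-1)/2$. Its terms alternate in sign and decrease in modulus, and $h_1>0$. The sum is therefore nonnegative, which proves (H2).

Finally, each row sum of $(|H_{ij}|)$ equals
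$$\frac2m\sum_{l=1}^{(m-1)/2}\frac1{\sin(\pi l/m)}\ge\frac2\pi\sum_{l=1}^{n/2-1}\frac1l\ge\frac2\pi\ln(n/2).$$
This proves (H3). ◁
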